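# Divergence of progressive hedging for monotone stochastic variational inequalities and complementarity problems with infinitely many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** Rockafellar and Sun proved that progressive hedging converges for monotone stochastic variational inequalities that have finitely many scenarios and are solvable in extensive form. We show that with infinitely many scenarios both almost sure and mean-square convergence can fail, already with two stages. For each value of the proximal parameter, there are a monotone Lipschitz problem in five variables and a bounded starting point for which the iterates converge to a solution in mean square, yet are unbounded in every scenario. So are their running averages. In an explicit linear complementarity problem in three variables, with a unique solution, the decisions fail to converge in mean square for every parameter value and every positive constant start with zero multipliers. When that problem is discretized with $S$ equally spaced scenarios, reaching a certain fixed accuracy from such a start takes at least order $S^2$ iterations.

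## 1 Introduction

Progressive hedging [1] solves a stochastic problem by treating its scenarios separately and reconciling the answers through multipliers. Rockafellar and Sun [2] extended it to the monotone stochastic variational inequalities of [3]. They assume a finite scenario set, and they leave for later study how the computed solutions depend on the probability space. Finite models often serve as approximations to continuous ones [4], and the problem itself has since been formulated on general probability spaces [5]. We ask how much of the convergence theorem in [2] remains true there.

Two stages will suffice. Let $\Xi$ be a probability space of scenarios $\xi$. Let $\mathcal L$ be the space of square-integrable mappings $z(\cdot):\Xi\to\mathbb R^{n_1}\times\mathbb R^{n_2}$, with inner product $\langle z,w\rangle=E[z(\xi)\cdot w(\xi)]$ and norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. The nonanticipativity subspace $\mathcal N$ consists of the mappings whose first-stage part is constant. Its orthogonal complement $\mathcal M$ consists of those whose first-stage part has mean zero and whose second-stage part vanishes.

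Given continuous monotone mappings $F(\cdot,\xi)$ and nonempty closed convex sets $C(\xi)$, the problem in extensive form is to find

$$z\in\mathcal N,\quad w\in\mathcal M\quad\text{with}\quad -F(z(\xi),\xi)-w(\xi)\in N_{C(\xi)}(z(\xi))\ \text{ a.s.}\tag{1.1}$$

Suppose $\Xi$ is finite and (1.1) is solvable. By [2, Theorem 2], progressive hedging with any parameter $r>0$ generates pairs $(z^\nu,w^\nu)$ for which

$$\|z^\nu-\bar z\|^2+r^{-2}\|w^\nu-\bar w\|^2\tag{1.2}$$

decreases to zero for some solution $(\bar z,\bar w)$. For linear complementarity problems the rate is linear [2, Theorem 3].

For infinite $\Xi$ this conclusion splits in two. One may ask that (1.2) tend to zero, or that the decision $z^\nu(\xi)$ settle down in almost every scenario. The general theory of partial inverses [6] gives weak convergence in $\mathcal L$. To obtain strong convergence, Chen, Huang and Zhang [7] modify the algorithm by Halpern anchoring.

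Failure of strong convergence in abstract Hilbert spaces is well documented. Examples are known for firmly nonexpansive iterations [8], the proximal point algorithm [9] and alternating projections [10]. Closest to our subject are those of Bùi and Combettes [11] for Douglas–Rachford splitting and partial inverses, and of Bùi, Luo and Wang [12] for two normal cones. Bauschke and Tung [13] show that averaging need not restore strong convergence, and Krengel [14] gave a counterexample to the nonlinear pointwise ergodic theorem. These results do not decide the matter for (1.1). Here the operator must act separately in each scenario on a fixed finite-dimensional space, and the scenarios communicate only through $n_1$ expectations.

We show that both forms of convergence fail despite this structure, and that neither implies the other. Section 2 gives a criterion under which the algorithm can be made to follow a prescribed path. Section 3 uses it to construct, for any given $r$, a problem and a start for which (1.2) tends to zero while the decisions are unbounded in every scenario. Section 4 presents the complementarity example, and Section 5 draws consequences for the finite setting of [2].

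The device of prescribing an orbit and then extending by Kirszbraun's theorem comes from [8]. Sampling a curve on a shrinking mesh for this purpose appears in [13], and slowing a curve until it becomes a gradient flow appears in [15]. The additional difficulty here is that monotonicity must hold in each scenario separately.

## 2 Progressive hedging along a prescribed path

**Progressive hedging algorithm** [2]. Given $z^\nu\in\mathcal N$ and $w^\nu\in\mathcal M$, find for each $\xi$ the unique $\hat z^\nu(\xi)$ satisfying

$$-F(\hat z^\nu(\xi),\xi)-w^\nu(\xi)-r[\hat z^\nu(\xi)-z^\nu(\xi)]\in N_{C(\xi)}(\hat z^\nu(\xi)).\tag{2.1}$$

Then set $z^{\nu+1}=P_{\mathcal N}\hat z^\nu$ and $w^{\nu+1}=w^\nu+rP_{\mathcal M}\hat z^\nu$.

Dividing $F$ and $w$ by $r$ reduces the iteration and the expression (1.2) to the case $r=1$. We do this in all proofs.

In the next theorem the decision is $z=(x,y,c)$, with first stage $x\in\mathbb R^2$ and second stage $(y,c)\in\mathbb R^2\times\mathbb R$. Primes denote derivatives in $t$.

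**Theorem 1** (realization of paths) *Let $X(t)\in\mathbb R^2$ and $Y(t,\xi)\in\mathbb R^2$ be twice continuously differentiable in $t\ge1$, with $Y$ measurable in $\xi$ and $EY(t,\cdot)=0$. Suppose that $|X'|,|X''|,|Y|,|Y'|,|Y''|$ are at most $e^{Kt^2}$ for a constant $K$. Suppose also that, in every scenario and with the convention $Y(\infty)=0$,*

$$[X'(s)-Y'(s)]\cdot[Y(s)-Y(t)]\ \ge\ -\tfrac18e^{-2s}\min\{1,t-s\}\qquad(1\le s<t\le\infty).\tag{2.2}$$

*Put $h(t)=\exp(-e^{t^3})$, take $t_1$ sufficiently large, and define $t_\nu\uparrow\infty$ by $t_{\nu+1}-h(t_{\nu+1})=t_\nu$.*

*Then there are monotone mappings $F(\cdot,\xi):\mathbb R^5\to\mathbb R^5$, measurable in $\xi$, with Lipschitz constant $2$ and $F(0,\xi)=0$, for which progressive hedging with $r=1$ and $C(\xi)=\mathbb R^5$ has an orbit*

$$z^\nu(\xi)=\big(x^\nu,\ Y(t_\nu,\xi),\ e^{-t_\nu}\big),\qquad w^\nu(\xi)=\big(-Y(t_\nu,\xi),\ 0,\ 0\big),\qquad x^\nu\to0.\tag{2.3}$$

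*Proof* We determine the values of $F$ that (2.3) requires, check that they are compatible, and extend them. The argument $\xi$ is suppressed, and all estimates are uniform in it.

*The required values.* For a function $v$ of $t$ write

$$Dv(t)=\frac{v(t)-v(t-h(t))}{h(t)}=\int_0^1v'(t-\theta h(t))\,d\theta .$$

With $c(t)=e^{-t}$, define

$$x=2hDX,\qquad P=(Y,c),\qquad \alpha=2DX-DY,\qquad \beta=(2DX-2DY,\,-Dc).$$

Let $\sigma(t)=x(t-h(t))-x(t)$ and $x^\nu=x(t_\nu)$. The growth bound on $X'$ gives $x^\nu\to0$. Split into first and second stages, put

$$\hat z(t)=(h\alpha,\ P),\qquad f(t)=(\sigma,\ h\beta),\qquad \hat z(\infty)=f(\infty)=0 .$$

We seek $F(x,y,c)=(y,-x,0)+\Phi(x,y,c)$ with $\Phi(\hat z(t))=f(t)$ for $t\in\{t_2,t_3,\dots,\infty\}$.

For such an $F$, the point $\hat z^\nu=\hat z(t_{\nu+1})$ solves (2.1). Indeed, the three components of $F(\hat z^\nu)+w^\nu+\hat z^\nu-z^\nu$ are

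$$hDY+\sigma+h\alpha-x^\nu,\qquad -h\alpha+2h(DX-DY)+hDY,\qquad -hDc+hDc,$$

evaluated at $t_{\nu+1}$, and all vanish. Since $h\alpha=x^{\nu+1}-hDY$ and $E[DY]=0$, the updates reproduce (2.3).

*Compatibility.* We claim that for $s<t$ in $\{t_2,t_3,\dots,\infty\}$,

$$\Gamma:=[f(s)-f(t)]\cdot[\hat z(s)-\hat z(t)]-|f(s)-f(t)|^2\ \ge\ 0.\tag{2.4}$$

Let $\Lambda=-h'/h=3t^2e^{t^3}$. Write $L(t)$ for a bound of the form $e^{K't^2}$, where $K'$ depends only on $K$ and may increase from line to line. For every such bound, $L/\Lambda\to0$ and $L\Lambda h\to0$. For large $t$, the function $\Lambda h$ is decreasing and $h(t-h(t))\le2h(t)$.

Put $b=(2X'-2Y',e^{-t})$. The integral formula for $D$ gives

$$|\alpha|,|\alpha'|,|\beta|,|\beta'|,|P|,|P'|\le L,\qquad|\beta-b|\le Lh,\qquad|\sigma|\le L\Lambda h^2.$$

From (2.2) and the inequality $1-e^{-m}\ge m/2$ on $[0,1]$, we have for all $1\le s<t\le\infty$

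$$b(s)\cdot[P(s)-P(t)]\ \ge\ \tfrac14e^{-2s}\min\{1,t-s\}.\tag{2.5}$$

Suppose first that $s=t_\nu<t\le s+1$. Set $m=t-s$ and $\Delta=h(s)-h(t)$, and let $L=L(s)$. Integrating $h'=-\Lambda h$ yields

$$\Lambda(s)h(t)m\le\Delta\le\Lambda(s)h(s)m,\qquad \Delta\ge h(s)-h(t_{\nu+1})\ge\tfrac14\Lambda(s)h(s)^2.$$

Hence $|\sigma(s)|+|\sigma(t)|\le L\Delta$. Also, $h(s)\beta(s)-h(t)\beta(t)$ differs from $\Delta\beta(s)$ by at most $Lh(t)m\le L\Delta/\Lambda(s)$, and the same holds for $\alpha$. Thus $f(s)-f(t)$ and the first-stage part of $\hat z(s)-\hat z(t)$ have length at most $L\Delta$. Using (2.5) and $|P(s)-P(t)|\le Lm$, we obtain

$$\Gamma\ \ge\ \Delta m\Big[\tfrac14e^{-2s}-Lh(s)-\frac{L}{\Lambda(s)}-L\Lambda(s)h(s)\Big].$$

This is positive when $t_1$ is large.

Suppose next that $s+1<t\le\infty$. For finite $t$, every term of $\Gamma$ containing $f(t)$ or $h(t)\alpha(t)$ is bounded by $L(t)h(t)\le h(t-1)^2\le h(s)^2$. For $t=\infty$ these terms vanish. Therefore

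$$\Gamma\ge h(s)\,\beta(s)\cdot[P(s)-P(t)]-Lh(s)^2.$$

Now $\beta(s)$ is an average of the vectors $b(\tilde s)$ over $\tilde s\in[s-h(s),s]$, and $|P(s)-P(\tilde s)|\le Lh(s)$. Applying (2.5) at each $\tilde s$ gives $\Gamma\ge h(s)[\frac14e^{-2s}-Lh(s)]>0$. This proves (2.4).

*Extension.* Inequality (2.4) says that the assignment $\hat z(t)\mapsto2f(t)-\hat z(t)$ is well defined and nonexpansive. Extend it to the points of $\mathbb Q^5$ one at a time. At each step the admissible values form a countable intersection of closed balls with measurable centers and radii. This set is nonempty by Kirszbraun's theorem, according to which a nonexpansive mapping on a subset of a Euclidean space has a nonexpansive extension to the whole space. It depends measurably on $\xi$ and so has a measurable selection [16, 14.11 and 14.6].

Extending by continuity gives a nonexpansive $\Psi(\cdot,\xi)$ on $\mathbb R^5$, measurable in $\xi$, with the prescribed values. Then $\Phi=(I+\Psi)/2$ is monotone and nonexpansive. The linear part of $F$ is skew and has norm 1, so $F$ has the stated properties. □

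## 3 Divergence in every scenario

The standard example of a sequence that converges in mean square but at no point is a narrow bump that crosses an interval again and again. We make the algorithm generate such a bump. The obstacle is that (1.2) cannot increase, while the mean squares of the successive bumps must have an infinite sum. We therefore store the error on a shrinking set of scenarios and raise each new bump without changing the total mean square.

**Theorem 2** (divergence in every scenario) *Let $\Xi=(0,1]$ carry the uniform distribution, and let $r>0$. There is a two-stage problem (1.1) with $n_1=2$, $n_2=3$ and $C(\xi)=\mathbb R^5$, in which $F(\cdot,\xi)$ is monotone, $2r$-Lipschitz and measurable in $\xi$, and $(0,0)$ is a solution, with the following property. From a suitable bounded starting pair, progressive hedging with parameter $r$ satisfies*

$$\|z^\nu\|^2+r^{-2}\|w^\nu\|^2\to0,$$

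*but for every $\xi\in\Xi$ the sequences $z^\nu(\xi)$ and $w^\nu(\xi)$ are unbounded. So are the averages $\frac1\nu\sum_{i\le\nu}z^i(\xi)$ and $\frac1\nu\sum_{i\le\nu}w^i(\xi)$.*

*Proof* We construct a path for Theorem 1 whose first coordinate passes through a sequence of step functions.

*Step 1: the step functions.* A configuration consists of positive numbers $R,H,\mathcal E$ and disjoint intervals $T=(0,G]$ and $I$ in $\Xi$, of lengths

$$G=\frac{\mathcal E}{R(R+H)},\qquad \delta=\frac{\mathcal E}{H(R+H)}.$$

It represents the function $u=-R\,1_T+H\,1_I$, for which $Eu=0$ and $Eu^2=\mathcal E$. We use two moves, marking the new configuration by a subscript $+$.

- A *transfer* has $R_+=R+H$ and $\mathcal E_+=\mathcal E$. The height $H_+$ is chosen freely, and $I_+$ must be disjoint from $T\cup I$.
- A *halving* has $R_+=R+H/2$, $H_+=H/2$, $\mathcal E_+=\mathcal E/2$ and $I_+=I$.

In both cases $G_+\le GR/R_+$, so $T$ shrinks.

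Start with $R=10$, $H=\mathcal E=1$ and $I$ adjacent to $T$, and proceed in rounds $j=1,2,\dots$. Let $R^{(j)}$ be the value of $R$ when round $j$ begins. In that round, make transfers with $H_+=j$, laying the new half-open intervals end to end leftward from 1, until they cover $(2/R^{(j)},1]$. Then make one halving.

Each round ends, because after its first transfer $R$ increases by $j$ at each step, so the lengths form a divergent series of harmonic type. The lengths are at most $1/R^{(j)}$, so the intervals lie to the right of $1/R^{(j)}>G$. The last one lies in $(0,3/10]$ and misses the first interval of the next round. All the moves are therefore legitimate.

Number the configurations $u_1,u_2,\dots$. Then $\mathcal E_k\to0$, $R_k\to\infty$ and $G_k\to0$. Moreover,

$$\text{for each }\xi\text{ and all large }j,\text{ some }u_k\text{ produced in round }j\text{ has }u_k(\xi)=j.\tag{3.1}$$

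We have $2^{-k}\le\mathcal E_k\le1$, $\frac12\le H_k\le k$ and $10\le R_k\le10+k^2$. Hence $\delta_k$ and $G_k-G_{k+1}$ are at least $e^{-O(k)}$.

*Step 2: interpolating a move.* For each move we construct functions $\rho(\theta)$, $u(\theta,\xi)$ and $\pi(\theta,\xi)$, smooth in $\theta$ on a compact interval. The function $\rho$ goes from $R$ to $R_+$ with derivative $\dot\rho>0$, and $u$ goes from the old step function to the new one. With $g=1+\dot u/\dot\rho$, they will have the following properties.

(a) $Eu=E\pi=0$ and $Eu^2\le\mathcal E$. The function $\pi$ vanishes at both ends of the move.

(b) $u\ge0$ outside $T$. Also $g\ge0$ and $\pi\ge gu$ everywhere, and $g=0$ on $T_+$.

(c) $\pi(\tilde\theta)-\pi(\theta)\le g(\theta)[u(\tilde\theta)-u(\theta)]$ whenever $\theta\le\tilde\theta$.

For a halving, interpolate $\rho$ and $u$ linearly over $[0,1]$ and take $\pi=0$. On $T_+\cup I$ we have $g=0$. Elsewhere $u$ is nonpositive and nondecreasing. This gives (a)–(c).

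For a transfer, let $J=T\setminus T_+$, $p=G-G_+$, $q=\delta_+$ and $W=G_++\delta+p+q\le1$. Solve

$$\dot\rho=\frac{pq}{W}(a+d),\qquad \dot a=pd-\dot\rho,\qquad \dot d=\dot\rho-qa\tag{3.2}$$

from $(\rho,a,d)=(R,0,R)$. Define $u$ by the first row of the following table. The second row then follows from (3.2).

| | $T_+$ | $I$ | $J$ | $I_+$ | elsewhere |
|---|---|---|---|---|---|
| $u$ | $-\rho$ | $R_+-\rho$ | $-d$ | $a$ | $0$ |
| $g$ | $0$ | $0$ | $\frac Wp\frac a{a+d}$ | $\frac Wq\frac d{a+d}$ | $1$ |

The pair $(a,d)$ solves a homogeneous linear system, so it is never $(0,0)$. While $a,d\ge0$, the Cauchy–Schwarz inequality gives

$$\frac{\mathrm d}{\mathrm d\theta}\,\frac a{a+d}=\frac{pd^2+qa^2}{(a+d)^2}-\frac{pq}W\ \ge\ \frac{pq}{p+q}-\frac{pq}{W}\ \ge\ pq\delta .$$

Thus $a/(a+d)$ increases from 0 to 1 within time $1/(pq\delta)$. We end the move at that time, when $d=0$ and $a>0$.

Set $\pi=gu$. The table shows that $E\pi=0$ and that $\pi$ vanishes at both ends. By (3.2), $E\dot u=pq(a+d)-W\dot\rho=0$, so $Eu=0$. Then $E[u\dot u]=\dot\rho\,E[\pi-u]=0$, so $Eu^2=\mathcal E$. This proves (a).

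To identify the endpoint, observe that every mean-zero function of the tabulated form satisfies

$$Eu^2=Q(a,d)+\frac{G_+\delta R_+^2}{G_++\delta},\qquad Q(a,d)=qa^2+pd^2+\frac{(qa-pd)^2}{G_++\delta}.\tag{3.3}$$

The new step function has this form, with $(\rho,a,d)=(R_+,H_+,0)$, and its mean square is $\mathcal E$. Since $Q(a,0)$ is strictly increasing for $a\ge0$, the move ends with $a=H_+$. The condition $Eu=0$ then forces $\rho=R_+$.

In particular $\rho\le R_+$ throughout, and (b) can be read from the table. Property (c) amounts to $u(\tilde\theta)[g(\tilde\theta)-g(\theta)]\le0$. It holds because $g$ decreases on $I_+$, where $u\ge0$, increases on $J$, where $u\le0$, and is constant in $\theta$ elsewhere.

*Step 3: joining the moves.* Fix a smooth nondecreasing $\psi:[0,1]\to[0,1]$ equal to 0 on $[0,\frac13]$ and to 1 on $[\frac23,1]$. Run the move from $u_k$ to $u_{k+1}$ during $t\in[k,k+1]$, taking $\theta$ to be its duration times $\psi(t-k)$. This makes $\rho,u,\pi$ smooth on $[1,\infty)$, with $\rho'\ge0$ and $u'=\rho'(g-1)$.

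If move $k$ is a transfer, $Q$ is constant along it and lies between $p$ and 1. Hence $a$, $d$, $1/(a+d)$ and the duration are at most $e^{O(k)}$. By (3.2) and the table, there is a constant $A\ge100$ such that $\rho,u,\pi$ and their first two derivatives are bounded by $A^k$ on $[k,k+1]$. The same is immediate for halvings.

On $[k,k+1]$ put

$$\gamma_k=A^{-2k^2},\qquad Y=(Y_1,Y_2)=(u,\ \gamma_k\pi),\qquad X'=\rho'\,(-1,\ 1/\gamma_k).$$

These functions are smooth across the integers, near which $\pi$ and $\rho'$ vanish. They satisfy the mean and growth conditions of Theorem 1.

To verify (2.2), let $k\le s<k+1$, $s<t\le\infty$ and $m=\min\{1,t-s\}$. The left side of (2.2) equals

$$\rho'(s)\Big[\pi(s)-g(s)u(s)+g(s)u(t)-\frac{Y_2(t)}{\gamma_k}\Big]-Y_2'(s)\,[Y_2(s)-Y_2(t)].\tag{3.4}$$

Both $|Y_2|$ and $|Y_2'|$ are at most $A^{-k}$ on $[k,\infty)$. The last product in (3.4) is therefore at most $2A^{-2k}m$ in absolute value.

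If $t\le k+1$, the large bracket is nonnegative by (c). If $t>k+1$, property (b) gives $\pi(s)\ge g(s)u(s)$. It also gives $g(s)u(t)\ge0$, since $u(t)$ can be negative only on $T_{k+1}$, where $g(s)=0$. Because $Y_2(k+1)=0$, the remaining contribution is bounded by

$$\frac{\rho'(s)|Y_2(t)|}{\gamma_k}\le A^k\,\frac{\gamma_{k+1}A^{k+1}}{\gamma_k}\,m=A^{-2k-1}m .$$

In either case (3.4) is at least $-3A^{-2k}m\ge-\frac18e^{-2s}m$.

*Step 4: the iterates.* Theorem 1 now provides $F$ and the orbit (2.3), whose starting pair is bounded. On $[k,k+1]$ we have $E|Y|^2\le\mathcal E_k+A^{-2k}$, so the orbit tends to zero in mean square.

Fix $\xi$. The function $u(\cdot,\xi)$ is eventually nonnegative, hence bounded below, and it equals $u_k(\xi)$ on $[k-\frac13,k]$. For large $k$, at most $1+k/h(k-\frac13)$ of the points $t_\nu$ precede this interval, while at least $1/(6h(k-\frac16))-1$ lie in it. The ratio of the first number to the second tends to zero. By (3.1), the averages of $u(t_\nu,\xi)$ are unbounded, and therefore so is the sequence itself. By (2.3), this sequence is a coordinate of both $z^\nu(\xi)$ and $-w^\nu(\xi)$. □

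A countable scenario set could not serve here, because weak convergence implies convergence in each scenario of positive probability.

## 4 Application to stochastic complementarity problems

The mapping in Theorem 2 depends on $r$ and comes from an extension argument. Mean-square convergence, in contrast, fails for one explicit linear problem, whatever the value of $r$.

Let $\xi$ take values in $(0,1]$. Let $z=(x_1,x_2,y)$, where $x_1,x_2$ are first-stage scalars and $y$ is the recourse. Take

$$C(\xi)=\mathbb R^3_+,\qquad F(z,\xi)=M(\xi)z,\qquad M(\xi)=\begin{pmatrix}0&1&-\xi\\-1&0&1\\ \xi&-1&0\end{pmatrix}.\tag{4.1}$$

The matrix is skew, so the problem is monotone. Condition (1.1) reads $0\le z\perp Mz+w\ge0$.

Let $\xi_*$ be the essential infimum of $\xi$. The third row and the expectations of the first two show that any solution satisfies

$$E[\xi y]\le x_2\le\xi_*x_1,\qquad x_1\le Ey.\tag{4.2}$$

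Hence $y=0$ almost surely on $\{\xi>\xi_*\}$. If $\xi_*=0$, this forces $z=0$. Then $w$ is nonnegative with mean zero, so $(0,0)$ is the only solution.

From now on we fix $r>0$ and start from

$$w^1=0,\qquad z^1\text{ a constant vector in }\mathbb R^3_+\text{ with }x_1^1>0.\tag{4.3}$$

After normalization the matrix is $\kappa M$, with $\kappa=1/r$. In estimates, $C$ denotes constants that depend only on $r$ and $z^1$, and not on the distribution.

Put $U^\nu=z^\nu+w^\nu$, and let $\Delta$ denote the increment from $\nu$ to $\nu+1$. The iteration gives

$$0\le\hat z^\nu=z^{\nu+1}+\Delta w\quad\perp\quad\kappa M\hat z^\nu+w^{\nu+1}+\Delta z\ge0.\tag{4.4}$$

By skewness, $\langle U^{\nu+1},\Delta U\rangle=0$. Consequently

$$\|U^\nu\|\le|z^1|,\qquad\sum_\nu\|U^{\nu+1}-U^\nu\|^2\le|z^1|^2.\tag{4.5}$$

We compare $U^\nu$ with a curve that concentrates on the smallest values of $\xi$. Define

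$$\omega(\xi)=\frac{\kappa}{1+\kappa^2+\kappa^2\xi^2},\qquad m_j(\delta)=E\big[\omega\,(\delta-\xi)^j\,1_{\xi<\delta}\big]\quad(j=0,1,2).$$

Given $\delta_0\in(\xi_*,1]$, solve $\delta'=-m_2(\delta)$ with $\delta(1)=\delta_0$. The function $m_2$ has the continuous derivative $2m_1$ and is positive exactly when $\delta>\xi_*$. Hence $\delta(t)$ decreases to $\xi_*$ without reaching it. With the $m_j$ evaluated at $\delta(t)$, set

$$\eta=\frac{\omega\,(\delta-\xi)_+}{\sqrt{m_2}},\qquad p_1=E\eta=\frac{m_1}{\sqrt{m_2}},\qquad p_2=E[\xi\eta]=\delta p_1-\sqrt{m_2},$$

$$p=(p_1,p_2,\eta)\in\mathcal N,\qquad q=\kappa(\xi\eta-p_2,\ p_1-\eta,\ 0)\in\mathcal M,\qquad V=p+q.$$

Since $E[\eta^2/\omega]=1$, we have $\|V(t)\|\le C$.

**Lemma 1** (comparison with the curve) *There is $\varepsilon\in(0,1)$, depending only on $r$ and $z^1$, such that if $\delta_0\le\varepsilon$ and $0<\Pr(\xi<\delta_0)\le\varepsilon$, then*

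$$\langle U^\nu,V(\nu)\rangle\ \ge\ \tfrac12x_1^1\,p_1(1)>0\qquad(\nu\ge1).\tag{4.6}$$

*Moreover,*

$$\langle U^\nu,V(\nu)\rangle\le C\big(\|y^\nu\|+\delta(\nu)+\Pr(\xi<\delta(\nu))^{1/2}\big)\qquad(\nu\ge2).\tag{4.7}$$

*Proof* The curve $\eta$ is locally Lipschitz in $L^2$. For almost every $t$, differentiation gives

$$\eta'=\omega\,(p_2-\xi p_1)1_{\xi<\delta},\qquad E[\eta'^2/\omega]=m_0m_2-m_1^2,\qquad p_1'=-\frac{m_0m_2-m_1^2}{\sqrt{m_2}}\le0.$$

We have $\int_1^\infty m_0m_2\,dt=\int_{\xi_*}^{\delta_0}m_0\,d\delta=m_1(\delta_0)$. This is at most $\delta_0p_1(1)^2$, because $m_2\le\delta m_1$. Also, $p_2$ is the difference of the nonincreasing functions $\delta p_1\ge\sqrt{m_2}$. It follows that

$$\int_1^\infty\|\eta'\|^2dt\le C\delta_0p_1(1)^2,\qquad\int_1^\infty|p_1'|\,dt\le p_1(1),\qquad\int_1^\infty|p_2'|\,dt\le2\delta_0p_1(1).\tag{4.8}$$

Let $\lambda=(1-\kappa^2)_+|p_1'|/\kappa$. Since $m_0\le\kappa$, we have $0\le\lambda\le\sqrt{m_2}$. We will test (4.4) against

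$$a=p+(\kappa\xi\eta',\ \lambda-\kappa\eta',\ 0)=p+q'+n,\qquad n=(\kappa p_2',\ \lambda-\kappa p_1',\ 0)\in\mathcal N.$$

The formula for $\eta'$ gives $a_1\ge(1-\kappa\xi^2\omega)p_1$ and $a_2\ge(1-\kappa\omega)p_2$, so $a\ge0$. We claim that, componentwise,

$$\kappa Ma\ge-q-p'+v,\qquad v=\big(p_1'+\kappa\lambda-\kappa^2\eta',\ \ p_2'-\kappa^2\xi\eta',\ \ -\kappa\lambda1_{\xi<\delta}\big).\tag{4.9}$$

The first two rows are identities. The third component of $\kappa Ma$ is

$$\kappa(\xi p_1-p_2)+\kappa^2(1+\xi^2)\eta'-\kappa\lambda.$$

For $\xi<\delta$ this equals $-\eta'-\kappa\lambda$, by the choice of $\omega$. For $\xi\ge\delta$ it is at least $\kappa(\sqrt{m_2}-\lambda)\ge0$. This proves (4.9).

By (4.4), skewness and (4.9),

$$\langle w^{\nu+1}+\Delta z,\,a\rangle\ \ge\ \langle\hat z^\nu,\kappa Ma\rangle\ \ge\ \langle z^{\nu+1}+\Delta w,\,-q-p'+v\rangle.$$

Since $\mathcal N\perp\mathcal M$, this rearranges to

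$$\langle U^{\nu+1},V'\rangle+\langle\Delta U,V\rangle\ \ge\ \langle z^{\nu+1},P_{\mathcal N}v\rangle+\langle\Delta w,v\rangle-\langle\Delta z,n\rangle.\tag{4.10}$$

The norms of $v$, $n$ and $V'$ are at most $C\|\eta'\|$. The first component of $P_{\mathcal N}v$ is $(1-\kappa^2)p_1'+\kappa\lambda\ge0$, and $x_1^{\nu+1}\ge0$. Bounding the other two components gives

$$\langle z^{\nu+1},P_{\mathcal N}v\rangle\ge-C\big(|p_2'|+\sqrt\varepsilon\,|p_1'|\big).$$

Integrate (4.10) over $[\nu,\nu+1]$, and replace $V(t)$ by $V(\nu)$ in its second term using the bound on $V'$. The result is

$$\langle U^{\nu+1},V(\nu+1)\rangle-\langle U^\nu,V(\nu)\rangle\ge-C\int_\nu^{\nu+1}\big(\|\Delta U\|\,\|\eta'\|+|p_2'|+\sqrt\varepsilon\,|p_1'|\big)\,dt.$$

By (4.5), (4.8) and the Cauchy–Schwarz inequality, these losses sum to at most $C\sqrt\varepsilon\,p_1(1)$. Initially $\langle U^1,V(1)\rangle=\langle z^1,p(1)\rangle\ge x_1^1p_1(1)$. Taking $C\sqrt\varepsilon\le x_1^1/2$ proves (4.6).

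For (4.7), expand

$$\langle U^\nu,V(\nu)\rangle=x_1^\nu p_1+x_2^\nu p_2+E\big[\eta\,(y^\nu+\kappa\xi w_1^\nu-\kappa w_2^\nu)\big].$$

The second row of (4.4), at iteration $\nu-1$, gives $-w_2^\nu\le\kappa y^\nu+C$. On the support of $\eta$ we have $\xi<\delta$. Finally, $0\le p_2\le p_1\le C\Pr(\xi<\delta)^{1/2}$. Together with (4.5), these facts give (4.7). □

**Theorem 3** (failure of mean-square convergence) *Let $\xi$ have any distribution on $(0,1]$ with essential infimum $0$. Then $(0,0)$ is the only solution of problem (4.1). Nevertheless, for every $r>0$ and every start (4.3), the recourse decisions generated by progressive hedging satisfy*

$$\liminf_{\nu\to\infty}E[y^\nu(\xi)^2]>0.$$

*Proof* Uniqueness was derived from (4.2). Every sufficiently small $\delta_0>0$ meets the conditions of Lemma 1. Both $\delta(\nu)$ and $\Pr(\xi<\delta(\nu))$ tend to zero, so the conclusion follows from (4.6) and (4.7). □

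The iterates converge weakly to zero by [6], so they have no mean-square limit. If $\xi$ takes each of the values $1,\frac12,\frac13,\dots$ with positive probability, and no others, they converge in every scenario but not in mean square. This is the reverse of the behavior in Theorem 2.

## 5 Refinement of the scenario set

In the experiments of [2], iteration counts grow only mildly with the number of scenarios. Because the constants in Lemma 1 do not depend on the distribution, it shows how differently the discretizations of one fixed problem can behave.

**Theorem 4** (lower bound with finitely many scenarios) *Let $\varphi$ be an increasing homeomorphism of $[0,1]$. Consider (4.1) with $S$ equally likely scenarios $\xi_i=\varphi(i/S)$, $i=1,\dots,S$. Fix $r>0$ and a start (4.3), and let $(\bar z,\bar w)$ be the limit of progressive hedging. There are $c>0$ and an integer $K$, independent of $S$, such that the following hold for all large $S$.*

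*(a) The limit has $\bar y(\xi_1)\ge c\sqrt S$, and $\bar y(\xi_i)=0$ for $i>1$.*

*(b) The expression (1.2) is at least $c$ for all $\nu\le c/\varphi(K/S)$. If $\varphi(t)=t$, it is at least $c$ for all $\nu\le cS^2$.*

*Proof* The limit exists and is a solution by [2, Theorem 2]. Fix $\delta_0>0$ with $\delta_0\le\varepsilon$ and $\varphi^{-1}(\delta_0)\le\varepsilon$. Lemma 1 then applies for all large $S$. The moments $m_1(\delta_0)$ and $m_2(\delta_0)$ are Riemann sums with positive limits, so the right side of (4.6) is at least some $c_0>0$ independent of $S$.

Letting $\nu\to\infty$ in (4.7) gives $c_0\le C(\|\bar y\|+\xi_1+S^{-1/2})$. By (4.2), $\bar y$ vanishes except at $\xi_1$. Since $\xi_1\to0$, this proves (a).

All inequalities in (4.2) are now equalities. The first two rows of $\kappa M\bar z+\bar w$ are thus nonnegative with mean zero, so they vanish. In the normalized variables,

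$$\bar z=(E\bar y,\ \xi_1E\bar y,\ \bar y),\qquad\bar w=\kappa(\xi\bar y-\bar x_2,\ \bar x_1-\bar y,\ 0).$$

Hence $\bar U=\bar z+\bar w$ satisfies $E|\bar U|\le C\,E\bar y=C\|\bar y\|/\sqrt S\le C/\sqrt S$.

Suppose that $K\le S$ and $\delta(\nu)\ge2\xi_K$. Then $m_2\ge\delta^2K/(CS)$, so $\max_i|V(\nu,\xi_i)|\le C\sqrt{S/K}$. It follows that $|\langle\bar U,V(\nu)\rangle|\le C/\sqrt K$. Choose $K$ to make this at most $c_0/2$. Then (4.6) gives

$$\|U^\nu-\bar U\|\ \ge\ \frac{c_0}{2\|V(\nu)\|}\ \ge\ \frac{c_0}{C},$$

and the square of the left side is (1.2).

It remains to see how long $\delta(\nu)\ge2\xi_K$ persists. In general $(1/\delta)'=m_2/\delta^2\le\kappa$, so $\delta(\nu)\ge c_1/\nu$ with $c_1>0$ independent of $S$. If $\varphi(t)=t$, then $\Pr(\xi<\delta)\le\delta$. In that case $(\delta^{-2})'\le2\kappa$, and $\delta(\nu)\ge c_2/\sqrt\nu$ with $c_2>0$ independent of $S$. These estimates give the two ranges in (b). □

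For equally spaced scenarios and fixed $r$, the linear convergence factor $\theta$ in [2, (3.8)] must therefore satisfy $1-\theta=O(S^{-2})$. For $\varphi(t)=e^{1-1/t}$, the number of iterations needed to bring (1.2) below $c$ is at least exponential in $S$. In both cases the computed recourse has mean square at least $c^2$, although the only solution of the limiting problem is zero.

Neither example in this paper is strongly monotone or comes from a gradient mapping. We do not know whether divergence in every scenario can occur in convex stochastic programming, or with affine $F$ and polyhedral constraints.
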